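# The Exact Order of the Simple Regret of Anytime EXP3

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the simple regret of EXP3 on a fixed stochastic bandit problem. We consider the loss-based version with no mixing step and learning rates $\eta t^{-\beta}$, where $0<\beta<1$. Suppose that rewards lie in $[0,1]$ and that the two largest means satisfy $1>\mu_1>\mu_2$. If the most played arm, or the arm with the smallest estimated loss, is recommended after $n$ rounds, then the expected simple regret is of exact order

$$\frac{1}{n\,\ln n\,\ln\ln n\,\ln\ln\ln n\cdots}\left(\frac{1-\mu_1}{1-\mu_2}\right)^{\ln^* n}.$$

The product runs over all iterated logarithms exceeding 1, and $\ln^*n$ is its number of factors. The tuning affects only the constants. For Bernoulli arms with means in $(0,1)$, the same order holds for the arm with the best empirical mean. No recommendation rule improves on this order both on such a problem and on one obtained by making its best arm suboptimal. The proof shows that errors are caused by a cascade of ever less likely pulls of the best arm, and computes the cost of each step of the cascade with a summable relative error.

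## 1 Introduction and motivation

A bandit strategy collects data while it earns rewards, and the data are often used afterwards to select one arm. Bubeck, Munos and Stoltz (2008) measured the quality of this selection by the simple regret. They proved that a strategy with cumulative regret $O(\psi(n))$ on all Bernoulli problems has, on some of them, simple regret at least $e^{-O(\psi(n))}$. This trade-off was later refined by Zhong et al. (2021), among others.

The experiments of Bubeck et al. had an unexpected winner. With many arms and the longer horizons, the best allocation strategy was EXP3 (Auer et al., 2002), run without its mixing step and followed by the choice of the best empirical mean. Adding the mixing step made the results worse.

Their theory leaves the rate of this forecaster open. They remark that it should be at best polynomial. However, the regret guarantee of EXP3 is $\psi(n)=\sqrt n$, for which their lower bound is only $e^{-O(\sqrt n)}$. Their upper bound, obtained for another recommendation rule, is $O(1/\sqrt n)$. To our knowledge this gap has not been closed.

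We close it up to constant factors. The rate is polynomial, and it lies just on the summable side of $1/n$. Its cause is importance weighting. When the best arm is pulled with probability $p$, its estimated loss can jump by $1/p$. A jump of order $n$ starves the arm for $n$ rounds, and requires $p$ to have fallen to about $1/n$. Under the usual tuning, this typically follows an earlier jump of order $(\ln n)^2$, which follows one of order $(\ln\ln n)^2$, and so on. The cascade has about $\ln^*n$ steps. An analysis that loses a constant factor at each step therefore cannot find the exact order, and most of our work goes into avoiding this loss.

The closest work concerns the 1/2-Tsallis-INF strategy of Zimmert and Seldin (2021). Zhan et al. (2026) give polynomial upper and lower bounds on the probability that its loss estimates point to a wrong arm, and Zhan et al. (2025) study its last iterate. Both papers use Lyapunov functions, as our preliminary estimate does. The preprint arXiv:2612.42828 describes the same strategy through a limiting Markov process with jumps.

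For EXP3, large fluctuations are well known in the adversarial setting (Lattimore and Szepesvári, 2020, Chapter 11) and motivate the implicit exploration of Neu (2015). Fan and Glynn (2021) found Cauchy-like regret tails for strategies attaining the optimal logarithmic regret. Their argument relies on that optimality, which EXP3 does not have.

We use three classical ideas: the potential function of exponential weights (see Bubeck and Cesa-Bianchi, 2012), the principle of a single big jump (see Foss et al., 2013), and exponential changes of measure.

**Structure of the paper:** Section 2 describes the forecaster and the rate function. Section 3 states the main theorem and derives it from an estimate on the jumps of the estimated loss of the best arm. It also gives the tail of the cumulative regret. Section 4 proves the estimate on the jumps. One drift computation is deferred to the appendix.

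## 2 Problem setup, notation

There are $K\ge2$ arms. Arm $j$ gives independent rewards in $[0,1]$ with distribution $\nu_j$ and mean $\mu_j$. We assume throughout that

$$1>\mu_1>\mu_2\ge\dots\ge\mu_K. \tag{1}$$

We write $m_j=1-\mu_j$ for the mean losses, $\Delta_j=\mu_1-\mu_j$ for the gaps, and $\kappa=m_1/m_2\in(0,1)$. Figure 1 gives the allocation strategy. The version of Bubeck et al. (2008) has $\beta=1/2$ and $\eta=\sqrt{2(\ln K)/K}$.

> Parameters: $\eta>0$ and $\beta\in(0,1)$. Let $\eta_t=\eta t^{-\beta}$ and $L_{j,0}=0$.
>
> At round $t=1,2,\dots$,
>
> (1) draw $I_t$ from the distribution $\varphi_{j,t}\propto\exp(-\eta_tL_{j,t-1})$;
>
> (2) observe the reward $Y_t$ and let $\ell_t=1-Y_t$;
>
> (3) set $\widehat\ell_{j,t}=\ell_t\,\mathbb I_{\{I_t=j\}}/\varphi_{j,t}$ and $L_{j,t}=L_{j,t-1}+\widehat\ell_{j,t}$.

Figure 1: Anytime EXP3 without mixing

A policy maps the first $n$ rounds to a distribution $\Phi_n$ over the arms. Its simple regret is $r_n=\sum_j\Phi_{j,n}\Delta_j$. The cumulative regret is $R_n=\sum_{t\le n}\Delta_{I_t}$, and $N_{j,n}$ is the number of pulls of arm $j$. We study three policies, with ties broken arbitrarily:

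- the *most played arm* maximizes $N_{j,n}$;
- the *leader* minimizes $L_{j,n}$;
- *empirical successes* picks the largest empirical mean reward among the arms pulled at least once.

**Conventions.** Positive constants $c,C$ may change from line to line. They depend on the problem, on $\eta,\beta$, and on auxiliary parameters declared fixed. We write $a\asymp a'$ when $ca'\le a\le Ca'$. Statements involving $n$ or $w$ are meant for all sufficiently large values. The first $t$ rounds generate $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We fix

$$\alpha=\min\{\beta,1-\beta\},\qquad q=\frac1{1-\beta},\qquad \varepsilon=\frac{\alpha^2}{100},\qquad k=\lceil3/\alpha\rceil .$$

Note that $q-\varepsilon>1$.

**The rate function.** Let $\ln^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most 1. Let $\Lambda(x)=x\,\ln x\,\ln\ln x\cdots$, with $\ln^*x$ factors. Define a continuous function $f$ by

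$$f(x)=\kappa^x\quad(0\le x\le1),\qquad f(x)=\frac\kappa x\,f(\ln x)\quad(x>1). \tag{2}$$

Then $f(x)\asymp\kappa^{\ln^*x}/\Lambda(x)$.

The function $E(x)=-xf'(x)/f(x)$, defined off a discrete set, satisfies $E(x)=1+E(\ln x)/\ln x$ for $x>1$. By induction $0\le E\le2+\ln(1/\kappa)$, so $E(x)=1+O(1/\ln x)$. Together with (2), this gives, for large $x$ and uniformly for $a$ in a compact subset of $(0,\infty)$,

$$f(ax)=\Big(1+O\Big(\frac1{\ln x}\Big)\Big)\frac{f(x)}a,\qquad f(x)\ge\frac c{x(\ln x)^2}. \tag{3}$$

**The probability of the best arm.** Let

$$p_t=\varphi_{1,t},\qquad V_t=-\ln p_t,\qquad y_t=\widehat\ell_{1,t},\qquad \overline m_t=\sum_j\varphi_{j,t}m_j .$$

We call $y_t$ the *jump* at round $t$. Put

$$G_t=-\ln\sum_j\varphi_{j,t}e^{-\eta_t\widehat\ell_{j,t}},\qquad \Gamma_t=\sum_{i\le t}\frac{G_i}{\eta_i},\qquad \theta_t=\frac{\eta_{t+1}}{\eta_t}.$$

We have $\theta_t\ge1/2$ and $\beta/(t+1)\le1-\theta_t\le\beta/t$.

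**Lemma 1** *For all $t$,*

$$0\le G_t\le\eta_t,\qquad \max\Big\{c,\ \overline m_t-\frac{K\eta_t}2\Big\}\le\frac{\mathbb E_tG_t}{\eta_t}\le\overline m_t, \tag{4}$$

$$V_{t+1}=\theta_t(V_t+\eta_ty_t-G_t)+\xi_t\quad\text{with}\quad0\le\xi_t\le(1-\theta_t)\ln K, \tag{5}$$

$$0\le V_t-\eta_t(L_{1,t-1}-\Gamma_{t-1})\le\ln K. \tag{6}$$

**Proof:** Write $\varphi=\varphi_{I_t,t}$ and $x=\eta_t\ell_t$, so that $e^{-G_t}=1-\varphi+\varphi e^{-x/\varphi}$. Convexity gives $G_t\le x$. Also $G_t\ge\varphi(1-e^{-x/\varphi})\ge x-x^2/(2\varphi)$. The most probable arm has $\varphi\ge1/K$, and for it the middle expression is at least $cx$. Since all $m_j$ are positive, (4) follows.

The numbers $\widetilde\varphi_j=\varphi_{j,t}\exp(G_t-\eta_t\widehat\ell_{j,t})$ sum to 1, and $\varphi_{j,t+1}\propto\widetilde\varphi_j^{\,\theta_t}$. This proves (5) with $\xi_t=\ln\sum_j\widetilde\varphi_j^{\,\theta_t}$. The difference in (6) starts at $\ln K$ and evolves by $d\mapsto\theta_td+\xi_t$, so it stays in $[0,\ln K]$. ■

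## 3 Links between jumps and simple regrets

**Theorem 2 (Main theorem)** *Assume (1) and let the allocation be that of Figure 1.*

*(i) For the most played arm and for the leader,*

$$\mathbb Er_n\asymp\frac1{\Lambda(n)}\left(\frac{1-\mu_1}{1-\mu_2}\right)^{\ln^*n}.$$

*(ii) The same holds for empirical successes if all arms are Bernoulli with means in $(0,1)$. For general distributions on $[0,1]$, this policy satisfies $\mathbb Er_n\le C\widetilde\kappa^{\,\ln^*n}/\Lambda(n)$ for some $\widetilde\kappa<1$ depending on the problem.*

*(iii) Let all arms be Bernoulli with means in $(0,1)$. Let $\mathbb E'$ refer to the problem in which $\mu_1$ is replaced by some $\mu_1'<\mu_2$. Then every policy satisfies*

$$\mathbb Er_n+\mathbb E'r_n\ge c\,\kappa^{\ln^*n}/\Lambda(n).$$

In particular, for no $\delta>0$ can a policy turn the data of EXP3 into a simple regret of $O\big(1/(n(\ln n)^{1+\delta})\big)$ on all Bernoulli problems.

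The theorem rests on a count of large jumps. Call the jump at round $t$ *isolated* if

$$t+\sum_jL_{j,t-1}\le y_t^{\,\varepsilon}.$$

Call it *clean* if it is isolated and no loss observed on arm 1 up to round $t$ is zero. Define

$$H(x)=\sum_t\mathbb P\{y_t\ge x\},\qquad H^\circ(x)=\sum_t\mathbb P\{x\le y_t\le x^2\text{ and the jump at }t\text{ is clean}\}.$$

**Theorem 3** *Under the assumptions of Theorem 2, for all large $x$,*

$$cf(x)\le H^\circ(x)\le H(x)\le Cf(x).$$

We also need a rougher bound that controls when jumps occur.

**Lemma 4** *For all $x\ge2$ and $T\ge1$,*

$$\sum_{t\ge T}\mathbb P\{y_t\ge x\}\le\sum_{t\ge T}\mathbb E\big[p_t\,\mathbb I_{\{p_t\le1/x\}}\big]\le\frac{C\ln x}{x\,T^{1-\beta}}.$$

Both results are proved in Section 4, independently of the rest of this section.

### 3.1 One large jump starves the best arm...

**Lemma 5** *There is an event $\mathcal E_n\in\mathcal F_n$ with $\mathbb P(\mathcal E_n)\ge cf(n)$ on which $1\le N_{1,n}\le\sqrt n$, no loss observed on arm 1 is zero, and $p_n,p_{n+1}\le\exp(-cn^{1-\beta})$.*

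**Proof:** A clean jump with size in $[3n,9n^2]$ occurs by round $(9n^2)^\varepsilon\le\sqrt n$. There is at most one such jump, because a second one would not be isolated. The probability that there is one is therefore $H^\circ(3n)\ge cf(n)$.

After this jump, (6) and $\Gamma_t\le t$ give $V_t\ge2n\eta_t\ge cn^{1-\beta}$ up to round $n+1$. With conditional probability at least $1/2$, arm 1 is then not pulled again by round $n$. ■

### 3.2 ... and without one the best arm takes over

**Lemma 6** *For every fixed $a\in(0,1)$,*

$$\mathbb P\{p_t\le1-a\text{ for some }t\ge n\}\le Cf(n).$$

*Moreover, $\mathbb P\{N_{1,n}\le n/2\}\le Cf(n)$.*

**Proof:** Let $\gamma=a\Delta_2/40$ and $x=n^{1-\varepsilon}$. We discard five events.

- Some jump is at least $\gamma n$. By Theorem 3 and (3), this has probability at most $Cf(n)$.
- Some jump of size at least $x$ occurs at a round $t\ge\sqrt n$. By Lemma 4, this has probability $O(n^{-1-\varepsilon})$.
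- Two jumps of size at least $x$ occur before round $\sqrt n$. After the first, (6) gives $V_t\ge cn^{1/4}$ until that round, so this has probability at most $\sqrt n\,e^{-cn^{1/4}}$.
- $\sum_{t\le n}y_t\mathbb I_{\{y_t<x\}}>(m_1+\gamma)n$. The summands lie in $[0,x]$ and have conditional means at most $m_1$, so the Chernoff bound gives $e^{-cn/x}$.
- $\Gamma_n<\sum_{t\le n}\overline m_t-\gamma n$. By (4) and Azuma's inequality, this has probability at most $e^{-cn}$.

Their total probability is at most $Cf(n)$. Outside them, $L_{1,n}\le(m_1+2\gamma)n$. Since $V_{n+1}\ge0$, (6) gives $\Gamma_n\le L_{1,n}+(\ln K)/\eta_{n+1}$. Hence

$$\Delta_2\sum_{t\le n}(1-p_t)\le\sum_{t\le n}(\overline m_t-m_1)\le4\gamma n.$$

Some $t\in[n/2,n]$ thus has $1-p_t\le a/2$. At this round $V_t\le v/2$, where $v=-\ln(1-a)$.

It remains to bound the probability that $V$ later crosses from $v/2$ to $v$. When $V_t<v$, (5) gives $|V_{t+1}-V_t|\le C\eta_t$. When moreover $V_t>v/2$ and $t$ is large, (4) and (5) give $\mathbb E_t[V_{t+1}-V_t]\le-c\eta_t$.

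Fix $t_0\ge n/2$ and suppose $V_{t_0}\le v/2$, so that $V_{t_0+1}\le3v/4$. For a small constant $c'$, the process $\exp(c'V_t/\eta_{t_0})$ is a supermartingale from round $t_0+1$ until $V$ leaves $(v/2,v)$. It leaves upwards with probability at most $\exp(-ct_0^\beta)$. Summing over $t_0\ge n/2$ proves the first claim.

Apply that claim with $a=1/10$ from round $\lceil n/10\rceil$. Outside an event of probability $Cf(n)$, we get $\sum_{t\le n}p_t\ge0.8n$. Azuma's inequality gives the second claim. ■

### 3.3 Proof of the main theorem

**Proof of Theorem 2:** *Part (i).* On $\mathcal E_n$, arm 1 is not the most played arm. It is not the leader either, since the leader has probability at least $1/K$ at round $n+1$. Lemma 5 thus gives the lower bounds. Lemma 6 gives the upper bounds, because $p_{n+1}>1/2$ makes arm 1 the only leader.

*Part (ii), lower bound.* For Bernoulli arms, arm 1 has empirical mean reward 0 on $\mathcal E_n$. Another arm has a positive empirical mean unless all $n$ rewards vanish, which has probability at most $(1-\mu_K)^n$.

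*Part (ii), upper bounds.* Fix $j\ge2$ and let $\lambda_j$ be the distribution of its loss. Suppose we have a distribution $\widetilde\lambda$ on $[0,1]$ with mean $\widetilde m\in(0,m_1)$, and numbers $\vartheta>0$ and $z>m_1$, such that

$$\lambda_j(\mathrm d\ell)\le e^{\vartheta(\ell-z)}\,\widetilde\lambda(\mathrm d\ell). \tag{7}$$

By Lemma 6 and Hoeffding's inequality, outside an event of probability $Cf(n)$, arm 1 is pulled more than $n/2$ times and has empirical mean loss below $z$. If $j$ is recommended in that case, then $N_{j,n}\le n/2$ and its empirical mean loss is at most $z$.

On this last event, the product of the factors $e^{\vartheta(\ell-z)}$ over the pulls of $j$ is at most 1. Its probability is therefore at most $\widetilde{\mathbb P}\{N_{j,n}\le n/2\}$, where $\widetilde{\mathbb P}$ uses $\widetilde\lambda$ in place of $\lambda_j$. Under $\widetilde{\mathbb P}$, arm $j$ is the unique best arm and arm 1 is second best. Lemma 6, applied to that problem, bounds the probability by $C(\widetilde m/m_1)^{\ln^*n}/\Lambda(n)$.

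We now construct $\widetilde\lambda$. In the Bernoulli case, write $m_j=m_1e^v$ with $v>0$, and take the Bernoulli distribution of mean $\widetilde m=m_1e^{-v}$. Then $\widetilde m/m_1=m_1/m_j\le\kappa$. The log-likelihood ratio is an increasing affine function of $\ell$. Its value at $\ell=m_1$ is

$$2m_1v+(1-m_1)\ln\frac{1-m_1e^v}{1-m_1e^{-v}}=2m_1v-2(1-m_1)\sum_{i\ge1}m_1^i\,\frac{\sinh(iv)}i<0.$$

It thus has the form $\vartheta(\ell-z)$ with $z>m_1$, as required.

In the general case, let $M(\vartheta)=\int e^{\vartheta(m_1-\ell)}\lambda_j(\mathrm d\ell)$. This positive convex function has $M(0)=1$ and $M'(0)<0$. Take $\vartheta$ to be its minimizer, or a large number if it has none. Then $M(\vartheta)<1$ and $m_1M(\vartheta)-M'(\vartheta)<m_1$. For $z$ slightly above $m_1$, the measure $e^{\vartheta(z-\ell)}\lambda_j(\mathrm d\ell)$ therefore has mass below 1 and first moment in $(0,m_1)$. Placing the missing mass at 0 gives (7).

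*Part (iii).* On $\mathcal E_n$, all rewards of arm 1 are zero. Every history in $\mathcal E_n$ is thus at least as likely in the second problem as in the first. Hence

$$\mathbb Er_n+\mathbb E'r_n\ge\Delta_2\,\mathbb E\big[(1-\Phi_{1,n})\mathbb I_{\mathcal E_n}\big]+(\mu_2-\mu_1')\,\mathbb E\big[\Phi_{1,n}\mathbb I_{\mathcal E_n}\big]\ge c\,\mathbb P(\mathcal E_n).\qquad■$$

### 3.4 Consequences for cumulative regret and for mixing

**Corollary 7** *Under the assumptions of Theorem 2, fix $\gamma$ with $\max\{\beta,1-\beta\}<\gamma<1$. Uniformly for $n^\gamma\le x\le\Delta_2n/2$,*

$$\mathbb P\{R_n\ge x\}\asymp\kappa^{\ln^*x}/\Lambda(x).$$

**Proof:** The lower bound is Lemma 5 at round $\lfloor2x/\Delta_2\rfloor$.

For the upper bound, let $n'=\lceil x/4\rceil$. By Lemma 6, we may restrict attention to the event that $p_t>1/2$ for all $t\ge n'$. There, (6) gives $\Gamma_n-\Gamma_{n'}=L_{1,n}-L_{1,n'}+O(n^\beta)$, so

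$$R_n\le n'+O(n^\beta)+\sum_{n'<t\le n}\Big(\Delta_{I_t}-\frac{G_t}{\eta_t}+y_t\mathbb I_{\{p_t>1/2\}}\Big).$$

The summands are bounded, and by (4) their conditional means are at most $K\eta_t/2$. Azuma's inequality bounds the probability that the right-hand side reaches $x$ by $\exp(-cn^{2\gamma-1})=o(f(x))$. ■

The advantage of not mixing, observed by Bubeck et al. (2008), must reverse on the Bernoulli problems of Theorem 2 once $n$ is large. A mixing step ensuring $\varphi_{j,t}\ge c/\sqrt t$ gives every arm at least $c\sqrt n$ pulls, except with probability $e^{-c\sqrt n}$. Empirical successes then has simple regret at most $e^{-c\sqrt n}$.

Tuning to a known horizon has a similar effect. With the constant rate $\eta_n$, one has $\varphi_{j,t+1}\ge\varphi_{j,t}-\eta_n$. All probabilities then stay above $1/(2K)$ for $cn^\beta$ rounds, and empirical successes has simple regret at most $e^{-cn^\beta}$.

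## 4 Distribution of the jumps

### 4.1 A first bound

The following drift inequality is proved in the appendix.

**Lemma 8** *Let $m$ be one of the mean losses and $A=\{j:m_j=m\}$. Put*

$$s_t=\sum_{j\notin A}\varphi_{j,t},\qquad h(v)=\int_0^v(1-e^{-u})^{k-1}\,\mathrm du,\qquad Z_t=\frac{h\big(-\ln(1-s_t)\big)}{\eta_t}.$$

*Then for all $t$,*

$$\mathbb E_tZ_{t+1}\le Z_t-cs_t^k+2\sum_{j:\,m_j<m}\varphi_{j,t}+Ct^{-3}.$$

**Proof of Lemma 4:** The first inequality holds because $y_t\le\mathbb I_{\{I_t=1\}}/p_t$.

For the second, we may take $T$ to be an integer. Apply Lemma 8 with $A=\{1\}$, so that $Z_t=h(V_t)/\eta_t$. Summing over $t$ gives $\sum_t\mathbb Es_t^k\le C$. Some $t_0\in[T/2,T]$ therefore has $\mathbb Es_{t_0}^k\le C/T$.

Fix $v\ge1$ and let $d=v/\eta_{2T}$. If $V_t\le1$ then $h(V_t)\le2s_t^k$, and if $V_t>1$ then $s_t>1/2$. Hence $\mathbb E\min\{Z_{t_0},d\}\le Cd/T$. Lemma 8 also implies

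$$\mathbb E_t\min\{Z_{t+1},d\}\le\min\{Z_t,d\}-cs_t^k\,\mathbb I_{\{Z_t\le d\}}+Ct^{-3}.$$

For $t\le2T$, the condition $V_t\le v$ implies $Z_t\le d$. Summing from $t_0$ to $2T$ gives

$$\sum_{t=T}^{2T}\mathbb P\{\ln2\le V_t\le v\}\le CvT^{\beta-1}.$$

Adding dyadic blocks extends this bound to the sum over all $t\ge T$. We conclude with

$$p_t\,\mathbb I_{\{p_t\le1/x\}}\le\frac1x\sum_{i\ge0}e^{-i}\,\mathbb I_{\{\ln2\le V_t\le\ln x+i+1\}}.\qquad■$$

It follows that large jumps are rarely non-isolated. For large $x$,

$$\sum_t\mathbb P\{y_t\ge x\text{ and the jump at }t\text{ is not isolated}\}\le Cx^{-1-\varepsilon(1-\beta)/4}\ln x. \tag{8}$$

Indeed, Lemma 4 handles the rounds $t\ge x^{\varepsilon/4}$. At an earlier round, such a jump requires $\sum_jL_{j,t-1}>x^\varepsilon/2$. This has probability at most $2Kt/x^\varepsilon$ by Markov's inequality, and given the past, the jump has probability at most $1/x$. The earlier rounds thus contribute at most $Cx^{-1-\varepsilon/2}$.

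### 4.2 From one jump to the next

From now on, $w$ is a large target size and $b=\ln w$. Let $\tau$ be a round at which arm 1 is pulled, let $y=y_\tau$, and let $\tau^+$ be the next such round. We call the jump at $\tau^+$, if there is one, the *successor*. In this subsection all probabilities are conditional on $\mathcal F_\tau$. Let $\pi_w$ be the probability that the successor is at least $w$.

Call a round $t\in(\tau,\tau^+]$ *active* if $V_t\ge b$. Whether $t$ is active is known before round $t$. When arm 1 is not pulled, (5) reads

$$V_t-V_{t+1}=(1-\theta_t)V_t-\xi_t+\theta_tG_t\ \ge\ (1-\theta_t)(V_t-\ln K)+\theta_tG_t. \tag{9}$$

The active rounds therefore form an initial segment of $(\tau,\tau^+]$, along which $V$ decreases.

Let $\ell$ denote a loss of arm 1, and put $\chi(u)=e^{-u}\,\mathbb P\{\ell\ge e^{-u}\}$ for $u\ge0$. Then

$$w\pi_w=\mathbb E\sum_{t\text{ active}}\chi(V_t-b). \tag{10}$$

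We have $\chi(u)\le e^{-u}$ and $\int_0^\infty\chi=m_1$. As a product of two monotone $[0,1]$-valued functions, $\chi$ has total variation at most 2.

**Lemma 9** *(a) For $T\ge1$, the probability that the successor is at least $w$ and $\tau^+\le T$ is at most $C(1+T/b)/w$.*

*(b) If $V_\tau\le b/3$ and $\eta_\tau y<b/3$, then $\pi_w=0$.*

*(c) If $V_\tau\le b/3$ and $\eta_\tau y\ge b/3$, then*

$$w\pi_w\le C\min\Big\{1+\frac{(y/b)^{1/\beta}}b,\ (\tau+y)^\beta\Big\}\le\frac{Cy}b.$$

**Proof:** By (9), $V$ drops by at least $cb/T$ between consecutive active rounds up to $T$. Summing a geometric series gives (a).

By (6), every $t\in(\tau,\tau^+]$ satisfies

$$V_t\le\eta_t\big(V_\tau/\eta_\tau+y-(\Gamma_{t-1}-\Gamma_\tau)\big)+\ln K.$$

In case (b) this is less than $b$, so no round is active.

In case (c), $V_\tau/\eta_\tau\le y$. An active round $t$ must then satisfy both $t\le C(y/b)^{1/\beta}$ and $\Gamma_{t-1}-\Gamma_\tau\le2y$. The first condition and (a) give the first term of the minimum.

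For the second term, let $T'=\tau+\lceil C_0y\rceil$ with $C_0$ a large constant. By (4) and Azuma's inequality, a round $t>T'$ is active with probability at most $e^{-c(t-\tau)}$. These rounds contribute at most $C$ to (10).

For the other rounds, set $v_t=e^{b-V_t}$ if $t$ is active and $v_t=e^\eta$ otherwise. At an active round, $v_{t+1}\ge v_te^{G_t/2}$. This follows from (9) if $t+1$ is active, and from $v_t\le1$ if it is not. So $\mathbb E_tv_{t+1}-v_t\ge c\eta_tv_t$ at active rounds. Telescoping gives

$$\mathbb E\sum_{t\le T',\ t\text{ active}}v_t\le C/\eta_{T'}\le C(\tau+y)^\beta .$$

Finally, $1\le\tau^\beta\le3\eta y/b$. The first term of the minimum is therefore at most $Cy/b$ when $y\le b^q$, and the second is at most $Cy/b$ when $y\ge b^q$. ■

For isolated jumps we need the exact constant. While arm 1 is starved, $\Gamma$ should grow at speed $m_2$. By (6), $V$ should then reach $b$ at the time $T=T_b(y)>0$ defined by

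$$m_2T+\frac b{\eta_T}=y,$$

where $\eta_T=\eta T^{-\beta}$ for real $T$. By (9), the number of rounds it then spends per unit of height should be

$$\psi_b(y)=\frac1{m_2\eta_T+\beta b/T}.$$

The function $\psi_b$ is smooth and increasing, and

$$\psi_b(y)\le C\min\big\{(y/b)^{1/\beta}/b,\ y^\beta\big\}. \tag{11}$$

**Lemma 10** *Let $\rho=b^{-\varepsilon/k}$. Suppose that the jump at $\tau$ is isolated and that $b^{q-\varepsilon}\le y\le w^{\varepsilon/2}$. Then*

$$\pi_w\le(1+C\rho)\,\frac{m_1\psi_b(y)}w,$$

*and the probability that the successor is isolated and lies in $[w,w^{3/2}]$ is at least $(1-C\rho)\,m_1\psi_b(y)/w$.*

**Proof:** Write $\psi=\psi_b(y)$, $\sigma=1/\psi$ and $n_0=\lceil y^{3\varepsilon}\rceil$.

*Scales.* We have $b\le y^{1-\beta+2\varepsilon}$, so the definition of $T$ gives $cy^{1-\alpha/50}\le T\le y/m_2$. Also $\sigma\asymp\eta_Ty/T$, and hence $\psi\ge cy^{\alpha/2}$. Since $\rho\ge y^{-\varepsilon/k}$, it follows that

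$$n_0\le\rho\min\{\psi,T\}. \tag{12}$$

*The speed of $\Gamma$.* Let $\zeta$ be the smaller of $\lceil2T\rceil$ and the first non-active round after $\tau$. Let $\Omega_1$ be the event that

$$\Big|\sum_{i=t}^{t'-1}\frac{G_i-\mathbb E_iG_i}{\eta_i}\Big|\le y^\varepsilon\sqrt{t'-t}\qquad\text{for all }\tau<t<t'\le\lceil2T\rceil .$$

By Azuma's inequality, it fails with probability at most $Cy^2\exp(-cy^{2\varepsilon})$.

Apply Lemma 8 with $m=m_2$. Isolation gives $Z_{\tau+1}\le L_{2,\tau}+(\ln K)/\eta_{\tau+1}\le Cy^\varepsilon$. Since $p_t\le1/w$ for $\tau<t<\zeta$, we obtain $\mathbb E\sum_{\tau<t<\zeta}s_t^k\le Cy^\varepsilon$. Let $\Omega_2$ be the event that this sum is at most $y^{2\varepsilon}$. It fails with probability at most $C\rho$.

For $\tau<i<\zeta$ we have $m_2-1/w\le\overline m_i\le m_2+s_i$. Over any $n_0$ or more consecutive such rounds, the average of $\eta_i$ is at most $Cn_0^{-\beta}\le C\rho$. On $\Omega_2$, the average of $s_i$ is at most $\rho$, by Hölder's inequality. Thus (4) yields, whenever $\tau<t$ and $t+n_0\le t'\le\zeta$,

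$$\frac{\Gamma_{t'-1}-\Gamma_{t-1}}{t'-t}\ \begin{cases}\ge m_2-C\rho&\text{on }\Omega_1,\\[2pt] \le m_2+C\rho&\text{on }\Omega_1\cap\Omega_2.\end{cases} \tag{13}$$

*The time of passage.* Let $\tau<t\le\min\{\zeta,\tau^+\}$. We have $L_{1,t-1}\in[y,y+y^\varepsilon]$ and $\Gamma_\tau\le\tau\le y^\varepsilon$. By (6), (12) and (13),

$$m_2t+\frac{V_t-\ln K}{\eta_t}\le(1+C\rho)y\ \text{ on }\Omega_1,\qquad m_2t+\frac{V_t}{\eta_t}\ge(1-C\rho)y\ \text{ on }\Omega_1\cap\Omega_2.$$

Now $m_2t+b/\eta_t$ is at least $(t/T)^\beta y$ for $t\ge T$, and at most $(t/T)^\beta y$ for $t\le T$. Therefore

$$V_t\ge b\ \Longrightarrow\ t\le(1+C\rho)T\qquad\text{on }\Omega_1, \tag{14}$$

$$V_t\le b+\ln b\ \Longrightarrow\ t\ge(1-C\rho)T\qquad\text{on }\Omega_1\cap\Omega_2. \tag{15}$$

In particular, on $\Omega_1$ the active rounds are exactly those in $(\tau,\zeta)$.

*Upper bound.* Work on $\Omega_1$. By (9), (13) and (14), two active rounds $t$ and $t+n_0$ satisfy

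$$V_t-V_{t+n_0}\ge d_-:=(1-C\rho)n_0\sigma .$$

For points $u_i\ge0$ spaced at least $d_-$ apart, comparing $\chi(u_i)$ with the average of $\chi$ over $[u_i,u_i+d_-]$ gives $\sum_i\chi(u_i)\le m_1/d_-+2$. Apply this to each residue class of active rounds modulo $n_0$. By (12), the sum in (10) is at most

$$n_0(m_1/d_-+2)\le(1+C\rho)m_1\psi .$$

By (6), there are never more than $Cy^{1/\beta}$ active rounds. The complement of $\Omega_1$ thus contributes $o(1)$ to (10), which is absorbed in the error term.

*Lower bound.* Let $\Omega_3$ be the event that arm 1 is not pulled in $(\tau,\zeta)$ and that $\sum_{j\ge2}L_{j,\lceil2T\rceil}\le y^{3/2}$. It fails with probability at most $Cy/w+Cy^{-1/2}\le C\rho$.

Consider an active round $t$ with $V_t\le b+\ln b$ and $t+\sum_jL_{j,t-1}\le w^\varepsilon$. A jump of size at least $w$ at such a round is isolated and is at most $wb\le w^{3/2}$. The probability we seek is therefore at least $1/w$ times the expected sum of $\chi(V_t-b)$ over these rounds.

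Work on $\Omega_1\cap\Omega_2\cap\Omega_3$. Every active round satisfies $t+\sum_jL_{j,t-1}\le y^2\le w^\varepsilon$, and $V_\zeta<b$. Let $t_1$ be the first round after $\tau$ with $V_{t_1}\le b+\ln b$. By (15), $t_1\ge(1-C\rho)T$.

For $t_1-1\le t<\zeta$, (6) gives $V_t\le2\eta_ty+\ln K$, so each one-step drop in (9) is at most $C\sigma$. For $t_1\le t\le\zeta-n_0$, (9) and (13) give

$$V_t-V_{t+n_0}\le d_+:=(1+C\rho)n_0\sigma .$$

Along each residue class modulo $n_0$ in $[t_1,\zeta)$, the values $V_t-b$ thus descend from at least $\ln b-C\rho$ to at most $C\rho$, in steps of at most $d_+$. The integral of $\chi$ over this range is at least $(1-C\rho)m_1$. Each class therefore contributes at least $(1-C\rho)m_1/d_+-2$. Summing over the classes and using (12) gives $(1-C\rho)m_1\psi$, on an event of probability at least $1-C\rho$. ■

### 4.3 The recursion

Let $J_b=[b^{q-\varepsilon},b^{q+\varepsilon}]$. We need one more count,

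$$B(x)=\sum_t\mathbb P\{\eta_ty_t\ge x\}.$$

It accounts for cascades that occur so early that $V$ moves by large steps.

**Lemma 11** *There is $\delta>0$ such that*

$$wH(w)\le(1+Cb^{-\delta})\,m_1\int_{J_b}H\,\mathrm d\psi_b+CB(b/3)+Cb^{-1-\delta}, \tag{16}$$

$$wH^\circ(w)\ge(1-Cb^{-\delta})\,m_1\int_{J_b}H^\circ\,\mathrm d\psi_b . \tag{17}$$

**Proof:** The first pull of arm 1 has a jump of size at most $K$, so every jump of size at least $w$ is a successor.

By Lemma 4, jumps after round $b^{3q}$ contribute at most $Cb^{-2}$ to $wH(w)$. The same lemma bounds the expected number of pulls with $V_\tau>b/3$ by $Cbw^{-1/3}$. By Lemma 9(a), their successors up to round $b^{3q}$ also contribute at most $Cb^{-2}$.

By Lemma 9(b), it remains to bound the expected sum of $w\pi_w$ over the pulls with $V_\tau\le b/3$ and $\eta_\tau y\ge b/3$. We split them into four classes. In the first three we use Lemma 9(c) and sum over dyadic ranges of $y$.

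- *Jumps with $y<b^{q-\varepsilon}$.* The first term of the minimum and Lemma 4 give at most $CB(b/3)+Cb^{-1-\varepsilon(1-\beta)/\beta}\ln b$.
- *Non-isolated jumps with $y\ge b^{q-\varepsilon}$.* The bound $Cy/b$ and (8) give at most $Cb^{-1-\varepsilon(1-\beta)/4}\ln b$.
- *Isolated jumps with $y>b^{q+\varepsilon}$.* Here $\tau\le y$. The bound $Cy^\beta$ and Lemma 4 give at most $Cb^{-1-\varepsilon(1-\beta)}\ln b$.
- *Isolated jumps with $y\in J_b$.* Lemma 10 applies. The expected sum of $\psi_b(y)$ over these jumps is at most $\psi_b(b^{q-\varepsilon})H(b^{q-\varepsilon})+\int_{J_b}H\,\mathrm d\psi_b$. By (11) and Lemma 4, the first term is at most $Cb^{-1-\varepsilon(1-\beta)/\beta}\ln b$.

This proves (16).

For (17), note that an isolated successor of a clean jump is clean, and that distinct pulls have distinct successors. Apply Lemma 10 to all clean jumps with $b^{q-\varepsilon}\le y\le b^{2(q+\varepsilon)}$. The integral $\int_{J_b}\mathbb I_{\{x\le y\le x^2\}}\,\mathrm d\psi_b(x)$ is at most $\psi_b(y)$, and it vanishes when $y$ is outside this range. Its expected sum over the clean jumps is $\int_{J_b}H^\circ\,\mathrm d\psi_b$. ■

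The next lemma shows that $f$ nearly solves the recursion. It is here that $\eta$ and $\beta$ cancel.

**Lemma 12** *We have $\displaystyle m_1\int_{J_b}f\,\mathrm d\psi_b=\Big(1+O\Big(\frac1{\ln\ln b}\Big)\Big)\,wf(w)$.*

**Proof:** Differentiating the definition of $T$ gives $\psi_b(y)\,\mathrm dy=\mathrm dT/\eta_T$. By (11), we may integrate by parts without boundary terms:

$$\int_0^\infty\frac{\mathrm d\psi_b(y)}y=\int_0^\infty\frac{\psi_b(y)}{y^2}\,\mathrm dy=\int_0^\infty\frac{T^{-\beta}\,\mathrm dT}{\eta\,(m_2T^{1-\beta}+b/\eta)^2}=\frac q{m_2b}. \tag{18}$$

So $P_b(\mathrm dy)=(m_2b/q)\,\mathrm d\psi_b(y)/y$ is a probability measure. Since $\psi_b(b^qx)=b^{q-1}\psi_1(x)$, the distribution of $x=y/b^q$ under $P_b$ does not depend on $b$. By (11), its tails at 0 and at infinity decay polynomially, so $|\ln x|$ is integrable. In particular, $P_b(J_b)=1-O(1/\ln b)$.

For $y\in J_b$, (2) and (3) give

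$$yf(y)=\kappa f(\ln y)=\frac{\kappa f(\ln b)}q\left(1+O\Big(\frac1{\ln\ln b}+\frac{|\ln x|}{\ln b}\Big)\right).$$

Integrating against $P_b$ shows that $m_1\int_{J_b}f\,\mathrm d\psi_b$ equals $\kappa^2f(\ln b)/b$ up to the stated factor. By (2), $\kappa^2f(\ln b)/b=\kappa f(b)=wf(w)$. ■

### 4.4 Solving the recursion

We first show that the term $B$ is harmless, and then that the lower recursion has somewhere to start.

**Lemma 13** *We have $B(w)\le C\,2^{-\ln^*w}f(w)$.*

**Proof:** Insert Lemma 4, the bound $B(x)\le H(x/\eta)$ and (18) into (16). This gives

$$H(w)\le\frac{C\ln\ln w}{w\ln w}.$$

The rounds $t>b$ therefore contribute at most $H(wb^\beta/\eta)\le C(\ln b)/(wb^{1+\beta})$ to $B(w)$.

Since $y_t\le K\exp(\eta L_{1,t-1})$, each $y_t$ is bounded by a deterministic number. Hence $\eta_ty_t\ge w$ is impossible before some round $t(w)$ that tends to infinity with $w$. Every jump counted by $B(w)$ thus has size at least $w'=w/\eta_{t(w)}\ge w$.

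By Lemma 9(b), such a jump is the successor of a pull with $V_\tau>b/3$ or $\eta_\tau y_\tau\ge b/3$. By Lemma 9(a) with target $w'$, each such pull produces it by round $b$ with probability at most $C/w'$. Altogether,

$$wB(w)\le C\eta_{t(w)}\big(B(b/3)+bw^{-1/3}\big)+Cb^{-1-\beta}\ln b .$$

Let $\overline B(x)=2^{\ln^*x}B(x)/f(x)$. Divide by $wf(w)=\kappa f(b)$, and use (3) and $\ln^*(b/3)\ge\ln^*w-2$. Since $\eta_{t(w)}\to0$, we obtain $\overline B(w)\le\frac12\overline B(b/3)+1$ for large $w$. By Lemma 4, $\overline B$ is locally bounded on a half-line. Iterating the inequality shows that it is bounded there. ■

**Lemma 14** *There is $x_0$ such that $H^\circ$ is bounded away from zero on every compact subset of $[x_0,\infty)$.*

**Proof:** Let $\mathcal W$ be the set of $w$ for which a clean jump with size in $[w,w^{3/2}]$ has positive probability.

This set is unbounded. With positive probability, arm 1 is pulled in each of the first $t$ rounds, always with a loss of at least $m_1/2$. Then $L=L_{1,t-1}\ge(t-1)m_1/2$, the other estimates vanish, and

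$$y_t\ge(m_1/2)e^{\eta_tL}\ge(m_1/2)\exp(cL^{1-\beta}).$$

For large $t$ this jump is clean.

Let $a=3/\varepsilon$. If $w\in\mathcal W$ is large, Lemma 10 shows that $\mathcal W$ contains $[w^a,\exp(w^{1/q})]$. So $\mathcal W$ contains an interval $[w^a,w^{a^2}]$, and it is stable under $x\mapsto x^a$ for large $x$. It therefore contains a half-line. Finally, each $w\in\mathcal W$ gives a positive lower bound on $H^\circ$ over $[w^{3/4},w]$. ■

**Proof of Theorem 3:** Let $\omega(w)=C\,2^{-\ln^*w}$. For a suitable $C$, this dominates the relative errors in Lemmas 11 and 12. By Lemma 13 and (3), it also dominates the additive terms of (16) divided by $wf(w)$. Hence

$$1+\frac{H(w)}{f(w)}\le\big(1+\omega(w)\big)\sup_{J_b}\Big(1+\frac Hf\Big),\qquad \frac{H^\circ(w)}{f(w)}\ge\big(1-\omega(w)\big)\inf_{J_b}\frac{H^\circ}f .$$

Fix a large $w_*$ with $\ln w_*\ge x_0$. Starting from $w_0>w_*$, choose $w_{i+1}\in J_{\ln w_i}$ attaining the supremum, or the infimum, up to a factor $1+\omega(w_i)$. Stop at the first point that is at most $w_*$. This point lies in $[\ln w_*,w_*]$.

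Along the sequence, $w_{i+1}\le(\ln w_i)^{q+1}<w_i$, and so $w_{i+2}\le\ln w_i$. Each value of $\ln^*$ is thus taken at most twice. The sum of the errors $\omega(w_i)$ before stopping is then at most $1/4$ if $w_*$ is large, whatever $w_0$ is. The accumulated factors are therefore bounded above and below by constants.

On $[\ln w_*,w_*]$, the ratio $H/f$ is bounded above by Lemma 4, and $H^\circ/f$ is bounded below by Lemma 14. The inequality $H^\circ\le H$ holds by definition. ■

## 5 Conclusion and open problems

The forecaster that did best in the experiments of Bubeck et al. (2008) has simple regret of exact order $\kappa^{\ln^*n}/\Lambda(n)$ on every Bernoulli problem with means in $(0,1)$ and a unique best arm. This is far above the stretched-exponential rate that is compatible with cumulative regret of order $\sqrt n$. By Theorem 2(iii), a better recommendation rule cannot close that gap on all such problems, because the necessary data are sometimes never collected.

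Three questions remain. First, our constants depend on the problem, and the theorem says nothing about moderate horizons. Their dependence on $K$, on the gaps and on $\eta$ would show when the advantage seen in simulations ends. Second, for empirical successes with non-Bernoulli rewards we give only an upper bound, and the exact order is open. Third, we have excluded problems with several best arms and problems with $\mu_1=1$. In the latter case the best arm never jumps, so any errors must have a different cause.

## A Proof of Lemma 8

**Proof:** Write $s=s_t$, $a=1-s$ and $U_t=-\ln a$. With $\widetilde\varphi_j$ as in the proof of Lemma 1, let

$$\widetilde U=-\ln\sum_{j\in A}\widetilde\varphi_j,\qquad W=\widetilde U-U_t .$$

We first study the update at a fixed learning rate, and then the change of rate.

If $I_t\notin A$, then $W=-G_t$. If $I_t=j\in A$, let $d=\varphi_{j,t}(1-e^{-\eta_t\ell_t/\varphi_{j,t}})$. Then $G_t=-\ln(1-d)$ and $W=-\ln(1-d/a)-G_t$. Convexity, as in Lemma 1, gives $-\ln(1-d/a)\le\eta_t\ell_t/a$. Therefore

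$$0\le W=\int_0^d\frac{s\,\mathrm du}{(a-u)(1-u)}\le-se^{G_t}\ln(1-d/a)\le\frac{Cs\eta_t}a .$$

Combining the two cases with (4),

$$\mathbb E_tW\le-\eta_t(\overline m_t-m)+K\eta_t^2/2,\qquad \mathbb E_tW^2\le Cs\eta_t^2/a .$$

Since $\widetilde\varphi_j\le e^\eta\varphi_{j,t}$ for all $j$, we have $e^{-\widetilde U}\le e^\eta a$ and $1-e^{-\widetilde U}\le e^\eta s$. So between $U_t$ and $\widetilde U$,

$$h''(v)=(k-1)(1-e^{-v})^{k-2}e^{-v}\le Cs^{k-2}a .$$

As $h'(U_t)=s^{k-1}$, Taylor's formula yields

$$\mathbb E_th(\widetilde U)\le h(U_t)-\eta_ts^{k-1}(\overline m_t-m)+C\eta_t^2s^{k-1}.$$

We turn to the change of rate. Subadditivity of $x\mapsto x^{\theta_t}$ gives $U_{t+1}\le\theta_t\widetilde U+(1-\theta_t)\ln K$. The function $h$ is increasing and convex with $h(0)=0$, so

$$h(U_{t+1})\le\theta_th(\widetilde U)+s_{t+1}^{k-1}(1-\theta_t)\ln K .$$

Moreover,

$$s_{t+1}\le\sum_{j\notin A}\widetilde\varphi_j^{\,\theta_t}\le C(s+1/t)^{\theta_t}\le C(s+1/t),$$

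where the last step uses $1-\theta_t\le1/t$. Divide by $\eta_{t+1}=\theta_t\eta_t$. Each of $\eta_t$, $1/t$ and $(1-\theta_t)/\eta_{t+1}$ is at most $Ct^{-\alpha}$, so

$$\mathbb E_tZ_{t+1}\le Z_t-s^{k-1}(\overline m_t-m)+Ct^{-\alpha}(s+t^{-\alpha})^{k-1}.$$

Let $\delta_0\in(0,1]$ be the smallest positive difference between two mean losses. Then

$$\overline m_t-m\ge\delta_0s-2\sum_{j:\,m_j<m}\varphi_{j,t}.$$

By Young's inequality, $Ct^{-\alpha}(s+t^{-\alpha})^{k-1}\le\delta_0s^k/2+C't^{-\alpha k}$. Since $\alpha k\ge3$, the lemma follows. ■
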